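# Centroidal power diagrams with uniform density in the plane: the rate of Lloyd's algorithm and the distortion of local minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bourne and Roper observed numerically that their generalized Lloyd algorithm contracts by a factor of about $1-C/N$ per iteration on planar diagrams with $N$ cells. We prove that no fixed point does better. The result holds for uniform density on any bounded convex planar domain or flat two-torus. It covers the classical Lloyd algorithm, the costs $\lambda m^\alpha$ with $0<\alpha<1$, and the entropy cost $-\lambda m\log m$. The main step is to show that, in the same setting, every stable fixed point has distortion of the optimal order $1/N$. To do this we build from the diagram a $K$-quasiconformal map with $K<3$, which is exactly the range in which Astala's theorem counts the cells. The order of the rate bound is attained by the honeycomb on a torus. Both bounds fail for certain concave quadratic costs on a triangle.

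## 1. Introduction

In [4] Bourne and Roper extended Lloyd's algorithm to a class of optimal location problems, showed that it decreases the energy, and gave conditions for convergence. Their experiments on the unit square [4, §5.2] indicate that the convergence is linear, with a factor that behaves like $1-C/N$. The energy has many critical points, however, and an experiment sees only a few. One might hope that others, such as strongly graded diagrams, attract the iterates faster. We show that in the plane, for uniform density and the costs used in the simulations of [4], this does not happen.

### 1.1 The energy and the algorithm

Let $\Omega$ be a bounded open convex subset of $\mathbb R^2$ or a flat torus $\mathbb R^2/\Lambda$, with density $\rho=1$. Distinct points $x_1,\dots,x_N\in\Omega$ and weights $w_i\in\mathbb R$ generate the power cells

$$P_i=\{x\in\overline\Omega:\ |x-x_i|^2-w_i\le |x-x_j|^2-w_j\ \ \forall j\},\qquad m_i=|P_i|.$$

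On a torus we use the periodic diagram in the plane. For a concave cost $f\in C^2(0,\infty)$, the energy and the *distortion* are

$$E=\sum_{i=1}^N f(m_i)+D,\qquad D=\sum_{i=1}^N\int_{P_i}|x-x_i|^2\,dx.$$

One iteration of the generalized Lloyd algorithm replaces $x_i$ by the centroid of $P_i$ and $w_i$ by $-f'(m_i)$. By a *fixed point* we mean a fixed point of this map whose cells all have positive area. Critical points of $E$ with such cells are fixed points, up to a common shift of the weights [4, Prop. 2.5].

The *rate* $r$ of a fixed point is the spectral radius of the Jacobian of the map there. On a torus we first discard the two eigenvalues $1$ that come from translations. When $r<1$, it is the worst-case linear convergence factor of nearby iterates [14, §10.1]. We call a fixed point *stable* if $r\le1$. Fixed points that locally minimize $E$ are stable (Lemma 2.1).

### 1.2 Main results

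For $\theta>0$ consider the assumption

$$f\in C^2(0,\infty),\qquad f''\le0,\qquad m\mapsto m^{1-\theta}|f''(m)|\ \text{ is nonincreasing}.\tag{$A_\theta$}$$

With $\theta=1/4$ it holds for $f=0$, for $\lambda m^\alpha$ with $0<\alpha<1$, and for $-\lambda m\log m$, for every $\lambda>0$.

**Theorem 1.1 (Lower bound on the rate).** *Let $\Omega$ be as above, $\rho=1$ and $0<\theta<1/2$. There is a constant $C=C(\Omega,\theta)$ such that, for every $f$ satisfying $(A_\theta)$, every fixed point with $N$ cells has*
$$r\ge 1-\frac CN.$$

**Theorem 1.2 (Stable diagrams have distortion of optimal order).** *Under the same assumptions, every stable fixed point with $N$ cells satisfies*
$$\frac{|\Omega|^2}{2\pi N}\le D\le\frac{C(\Omega,\theta)}{N}.$$

Nothing is assumed about the shapes or relative sizes of the cells. Stability cannot be dropped from Theorem 1.2, since $N$ equal strips of the unit square form a fixed point with $D\ge1/12$.

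**Theorem 1.3 (Sharpness).** *Let $\rho=1$.*

*(i) Let $\Lambda$ be a triangular lattice, $\Omega=\mathbb R^2/\Lambda$ and $N=n^2$. If $|f''(|\Omega|/N)|\le c_6:=5/(18\sqrt3)$, then the honeycomb generated by $\Lambda/n$ has $r\le1-c/N$, where $c>0$ is an absolute constant.*

*(ii) Let $\Omega$ be the triangle with vertices $(0,0)$, $(1,\pm1)$, and let $r_0>0$. There is a concave quadratic $f$ such that, for every $N$, some fixed point with $N$ cells has $r\le r_0$ and $D\ge1/10$.*

The condition in (i) includes the honeycomb of optimal cell size. Indeed, at the minimizer of the energy density $f(m)/m+c_6m$ we have $|f''|=\alpha c_6$ for $f=\lambda m^\alpha$, and $|f''|=c_6$ for the entropy cost. Concave quadratic costs satisfy $(A_1)$, so (ii) shows that Theorems 1.1 and 1.2 are false for $\theta=1$. In particular, concavity alone is not enough.

### 1.3 The case $f=0$ and earlier work

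For $f=0$ we recover the classical Lloyd algorithm, whose fixed points are centroidal Voronoi tessellations [8]. In one dimension its rate is well understood [7, 11], and for uniform density $1-r$ is of order $N^{-2}$. In higher dimensions there are convergence theorems [7, 15, 16], but we know of no published bound of the form of Theorem 1.1.

The distortion of *global* minimizers has been studied in depth. See [10] for $f=0$, and [3, 5] for the optimality of the honeycomb with power costs. These results compare a minimizer with competitors that are far from it, so they do not apply to the local minimizers that the algorithm finds.

The closest work on that question is by Mérigot, Santambrogio and Sarrazin [13]. They consider cells of equal mass, note that there are critical points of high energy, and bound the energy after a Lloyd step for well-separated points. We know of no published proof of Theorem 1.2, even for $f=0$.

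Our proof borrows several ideas. The Jacobian is computed in [4]. For $f=0$, the observation that stability keeps cells round is a short second-variation argument for which we claim no novelty (we recall it from lectures of Mérigot, but cannot give a reference). The map in §3.3 is a reciprocal force diagram in the sense of Maxwell [12]. The one deep result that we use is Astala's theorem [1]. The stability of the honeycomb for $f=0$ is studied in a continuum limit in [6].

### 1.4 Limitations

We treat only two dimensions and uniform density. The constants in Theorems 1.1 and 1.2 are not explicit. We prove that the order $1/N$ in Theorem 1.1 is attained only on a torus. The range $1/2\le\theta<1$ is left open.

### 1.5 Structure of the paper

In §2 we linearize the algorithm and show that $1-r\le CD$. In §3 we study the geometry of stable diagrams. In §4 we count their cells and prove Theorems 1.1 and 1.2. The examples of Theorem 1.3 are in §5.

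## 2. Linearization of the algorithm

### 2.1 Notation

Consider a fixed point. Each $x_i$ is the centroid of $P_i$ and so lies in its interior. Set

$$d_{ij}=|x_j-x_i|,\qquad n_{ij}=\frac{x_j-x_i}{d_{ij}},\qquad F_{ij}=P_i\cap P_j,\qquad \kappa_i=-f''(m_i).$$

For $x\in P_i$ we write $y=x-x_i$ and $m(x)=m_i$. Thus

$$N=\int_\Omega \frac{dx}{m(x)}.\tag{2.1}$$

Until §5, the letters $c,C$ denote positive constants that depend only on $\Omega$ and $\theta$. Further dependence is shown by a subscript. We write $A\asymp B$ for $cB\le A\le CB$.

### 2.2 The quadratic form $Q$

The Lloyd map is $C^1$ near a fixed point, even if more than three cells meet at a vertex. To see this, note that each bisector passes between two generators, so it does not run along $\partial\Omega$. Also, two bisectors of $P_i$ cannot contain the same edge of $P_i$. Otherwise three generators would be collinear and the middle one would have a cell of zero area. So the edges vary continuously, and the formulas of [4, Lemma 2.3, Prop. 3.8] apply, with edges of zero length contributing nothing.

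Perturb $x_i$ in the direction $a_i\in\mathbb R^2$ and $w_i$ in the direction $2b_i$. Put $\ell_i(x)=b_i+a_i\cdot(x-x_i)$ and define

$$Q(a,b)=\sum_{\text{edges}}\frac1{d_{ij}}\int_{F_{ij}}(\ell_i-\ell_j)^2\,ds,\qquad
\|(a,b)\|^2=\sum_i m_i|a_i|^2+\sum_{\kappa_i>0}\frac{2b_i^2}{\kappa_i}.$$

Let $\mathcal H$ be the space of $(a,b)$ such that $b_i=0$ whenever $\kappa_i=0$.

**Lemma 2.1 (Variational formula for the rate).** *The rate $r$ is the least nonnegative number such that $Q\le r\|\cdot\|^2$ on $\mathcal H$, where on a torus we restrict to $\sum m_ia_i=0$. In both cases the fixed point is stable if and only if*
$$Q\le\|\cdot\|^2\quad\text{on all of }\mathcal H.\tag{2.2}$$
*This holds if the fixed point is a local minimizer of $E$.*

*Proof.* The edge $F_{ij}$ moves in the direction $n_{ij}$ with velocity $V_{ij}=(\ell_i-\ell_j)/d_{ij}$. Hence the Jacobian sends $(a,b)$ to

$$a_i'=\frac1{m_i}\sum_j\int_{F_{ij}}y\,V_{ij}\,ds,\qquad b_i'=\frac{\kappa_i}2\sum_j\int_{F_{ij}}V_{ij}\,ds.$$

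Its range lies in $\mathcal H$. On $\mathcal H$ it is the self-adjoint operator that represents the nonnegative form $Q$ with respect to $\|\cdot\|$. On a torus the translations have eigenvalue $1$, and their orthogonal complement is $\{\sum m_ia_i=0\}$. This proves the first two claims.

Let $f^*(w)=\sup_{m>0}(f(m)+wm)$. For nearby generators,

$$E\le\sum_if^*(w_i)+\int_\Omega\min_i\big(|x-x_i|^2-w_i\big)\,dx,$$

with equality at the fixed point. So if the fixed point locally minimizes $E$, it also locally minimizes the right-hand side. Since $(f^*)''(w_i)=1/\kappa_i$ when $\kappa_i>0$, the second derivative of the right-hand side in a direction in $\mathcal H$ is $2\|(a,b)\|^2-2Q(a,b)$. This gives (2.2). ∎

### 2.3 The rate is controlled by the distortion

**Proposition 2.2 (Slow modes).** *For any concave $f\in C^2(0,\infty)$ and any fixed point, $1-r\le C(\Omega)D$. For the unit square one can take $C(\Omega)=72$.*

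*Proof.* Let $\chi$ be $1$-Lipschitz, and set $\chi_i=\chi(x_i)$ and $\Sigma=\sum m_i\chi_i^2$. In the convex case assume that $\chi=0$ on $\partial\Omega$. On a torus assume that $\sum m_i\chi_i=0$.

For a unit vector $e$, let $Q_e$ be the value of $Q$ at $a_i=\chi_ie$, $b=0$. On $F_{ij}$ we have

$$\frac{(\ell_i-\ell_j)^2}{d_{ij}}\ge2(\ell_i-\ell_j)\,\chi\,e\cdot n_{ij}-d_{ij}\,\chi^2(e\cdot n_{ij})^2$$

and $d_{ij}=(x-x_i)\cdot n_{ij}+(x-x_j)\cdot n_{ji}$. Group the terms by cells and sum over $e=e_1,e_2$. With $n$ the outward normal, this gives

$$Q_{e_1}+Q_{e_2}\ge\sum_i\int_{\partial P_i}(y\cdot n)\big(\chi_i^2-(\chi-\chi_i)^2\big)\,ds.$$

Now $y\cdot n\ge0$ and $|\chi-\chi_i|\le|y|$. Moreover,

$$\int_{\partial P_i}y\cdot n\,ds=2m_i,\qquad \int_{\partial P_i}(y\cdot n)|y|^2\,ds=4\int_{P_i}|y|^2\,dx.$$

Lemma 2.1 therefore yields $2r\Sigma\ge2\Sigma-4D$, that is, $(1-r)\Sigma\le2D$.

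In the convex case take $\chi=\operatorname{dist}(\cdot,\partial\Omega)$, which is concave. Jensen's inequality gives $m_i\chi_i\ge\int_{P_i}\chi$, and so $\Sigma\ge(\int_\Omega\chi)^2/|\Omega|$. For the unit square this bound is $1/36$.

On a torus take a fixed nonconstant $\chi$ and subtract a suitable constant. Then $\sqrt\Sigma\ge\|\chi\|_{L^2}-\sqrt D\ge c-\sqrt D$. This proves the claim if $\sqrt D\le c/2$, and otherwise it follows from $r\ge0$. ∎

## 3. Properties of stable diagrams

In §3 and §4 we assume $(A_\theta)$ with $0<\theta<1/2$, and we consider a stable fixed point.

### 3.1 The shape of the cells

**Lemma 3.1 (Stable cells are round).** *The following hold.*

*(i) $B(x_i,c\sqrt{m_i})\subset P_i\subset B(x_i,C\sqrt{m_i})$ for all $i$.*

*(ii) If $m_i\le m_j$, then $0\le w_j-w_i\le Cm_i^{1-\theta}m_j^\theta$.*

*(iii) $m(x)\le C\big(m(z)+|x-z|^2\big)$ for all $x,z$.*

*Proof.* Integrating $(A_\theta)$ gives, for all $i,j$,

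$$w_j-w_i\le\theta^{-1}\kappa_i\,m_i^{1-\theta}m_j^\theta.\tag{3.1}$$

Let $L_i$ be the perimeter of $P_i$ and let $S=\max_iL_i^2/m_i$. The distance from the centroid of a planar convex body to a supporting line is at least a third of the corresponding width. Each width is at least the area divided by the diameter. Hence

$$B\big(x_i,m_i/(2L_i)\big)\subset P_i.\tag{3.2}$$

For (i) and (ii) it is thus enough to show that $S\le C$, and that $\kappa_i\le C$ whenever $m_i\le|\Omega|/2$. Note that a cell with $m_i>|\Omega|/2$ is the largest cell and satisfies $L_i^2\le Cm_i$.

Fix $i$ with $m_i\le|\Omega|/2$, and let $\Gamma$ be the part of $\partial P_i$ shared with other cells. The trace inequality and the relative isoperimetric inequality in $\Omega$ [9, Ch. 5] give

$$|\partial P_i\cap\partial\Omega|\le C(|\Gamma|+m_i)\le C|\Gamma|.$$

So $|\Gamma|\ge cL_i$. On a torus the same argument applies with $\Omega$ replaced by the Voronoi cell of $x_i$ in $x_i+\Lambda$, which contains $P_i$. By convexity $\partial P_i\cap B(x_i,t)$ has length at most $2\pi t$, and so $\int_\Gamma|y|\,ds\ge cL_i^2$.

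Now measure lengths in units of $\sqrt{m_i}$, and write $L=L_i\ge1$ and $\kappa=\kappa_i$. On an edge $F_{ij}$ write $d=d_{ij}=h+h'$, where $h$ and $h'$ are the distances from $x_i$ and $x_j$ to the line containing the edge. Then $h'^2-h^2=w_j-w_i$. By (3.2) we have $m_j\le4Sd^2$, and so (3.1) gives

$$d\le2h+C(\kappa S^\theta)^{1/2}d^\theta.$$

It follows that $d\le4h+CW$, where $W=(\kappa S^\theta)^{1/(2-2\theta)}$. Since $\int_\Gamma h\,ds\le2$, we obtain $\int_\Gamma d\,ds\le C(1+WL)$.

Apply (2.2) to perturbations of the $i$-th generator alone. This gives

$$\kappa\int_\Gamma\frac{ds}d\le2,\qquad\int_\Gamma\frac{|y|^2}d\,ds\le2.$$

By the Cauchy–Schwarz inequality,

$$\kappa L^2\le C(1+WL),\qquad L^4\le C(1+WL).$$

If $WL\le1$, then $L\le C$ and $\kappa\le C$. Otherwise $\kappa\le CW/L$ and $L^3\le CW$. Since $W^{2-2\theta}=\kappa S^\theta$, these imply that

$$LW^{1-2\theta}\le CS^\theta,\qquad\text{and hence}\qquad L^{4-6\theta}\le CS^\theta.\tag{3.3}$$

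The last inequality therefore holds for every cell. For the cell attaining $S$ it reads $S^{2-4\theta}\le C$. Since $\theta<1/2$, we conclude that $S\le C$. The first inequality in (3.3) then bounds $W$, and hence $\kappa$. This proves (i) and (ii).

For (iii), let $z\in P_i$ and $x\in P_j$ with $m_j>m_i$. Choose $x'\in\partial P_j$ on the segment from $z$ to $x$. Then

$$cm_j\le|x'-x_j|^2\le|x'-x_i|^2+w_j-w_i\le2|x-z|^2+Cm_i+Cm_i^{1-\theta}m_j^\theta.$$

Young's inequality completes the proof. ∎

From here to the end of §4.2, in the torus case, $\Omega$ denotes the plane with its periodic diagram. Let $m_*=\min_im_i$ and $\hat w_i=w_i-\min_jw_j$. By Lemma 3.1(ii) and Young's inequality, for every $\delta>0$,

$$0\le\hat w_i\le\delta m_i+C_\delta m_*.\tag{3.4}$$

The function

$$u(x)=\min_i\big(|x-x_i|^2-\hat w_i\big)$$

is continuous, equals $|y|^2-\hat w_i$ on $P_i$, and satisfies $|u|\le Cm$.

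### 3.2 Growth of the cell size

Lemma 3.1(iii) allows the diameter of a cell to be proportional to its distance from a point $z$. The integral

$$\mu(z,R)=\int_{\Omega\cap B(z,R)}m\,dx$$

would then grow like $R^4$. The centroid condition rules this out.

**Lemma 3.2 (Subcritical growth).** *There is an exponent $q=q(\Omega,\theta)\in[3,4)$ such that*
$$\mu(z,R')\le C(R'/R)^q\,\mu(z,R)\qquad\text{for }z\in\overline\Omega,\ 0<R\le R'.\tag{3.5}$$
*Moreover, for every $\varepsilon>0$ and all $x,z$,*
$$\sqrt{m(x)}\le\varepsilon|x-z|+C_\varepsilon\sqrt{m(z)}.\tag{3.6}$$

*Proof.* Let $P_0$ be a cell containing $z$, and place the origin at its generator. Let $R^2\ge m_0$, with $R\le\operatorname{diam}\Omega$ if $\Omega$ is bounded. Define

$$g=R^2+|x|^2,\qquad G=g-u=R^2+\max_i\big(2x\cdot x_i-|x_i|^2+\hat w_i\big).$$

*Step 1: $G\asymp g$.* By Lemma 3.1 we have $m\le Cg$. Hence $G\le Cg$, and $g\asymp g(x_i)$ on $P_i$.

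Taking $i=0$ in the maximum shows that $G\ge R^2+\hat w_0$. Therefore, on $P_i$,

$$x\cdot\nabla G=G-R^2+|x_i|^2-\hat w_i\ge|x_i|^2-(w_i-w_0).$$

For $i\ne0$, Lemma 3.1(i) gives $m_i\le C|x_i|^2$ and $|x|\le C|x_i|$ on $P_i$. Part (ii) then gives $w_i-w_0\le CR^{2-2\theta}|x_i|^{2\theta}$. So $x\cdot\nabla G\ge c|x|^2$ for $|x|\ge CR$. Integrating along rays gives $G\ge cg$.

*Step 2: an integral identity.* Let $\beta\in[1/2,1)$. The constants in this step do not depend on $\beta$. On $P_i$ we have $x\cdot\nabla G=2(G-R^2-x_i\cdot y-\hat w_i)$. Hence

$$\begin{aligned}\tfrac12\operatorname{div}\big(x\,(G^{-\beta}-g^{-\beta})\big)={}&(1-\beta)(G^{-\beta}-g^{-\beta})+\beta R^2(G^{-1-\beta}-g^{-1-\beta})\\&+\beta G^{-1-\beta}\hat w_i+\beta G^{-1-\beta}x_i\cdot y.\end{aligned}\tag{3.7}$$

We integrate this over $\Omega$ and estimate each term using

$$I=\int_\Omega m\,g^{-1-\beta}\,dx,\qquad I'=R^2\int_\Omega m\,g^{-2-\beta}\,dx.$$

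On $\partial\Omega$ we have $u\ge-Cm_*$, by Lemma 3.1(i) and (3.4). So $G^{-\beta}-g^{-\beta}\ge-Cm_*g^{-1-\beta}$ there. Also $(x\cdot n)\,ds=|x|^2\,d\phi$, where $\phi$ is the polar angle. The integral of the left-hand side of (3.7) is therefore at least $-Cm_*R^{-2\beta}$. In the periodic case it is zero, since $u$ is bounded and the flux through large circles tends to zero.

By Step 1, the bound $|u|\le Cm$ and (3.4), the first three terms on the right contribute at most

$$C(1-\beta)I+CI'+C\delta I+C_\delta m_*R^{-2\beta}.$$

For the last term we use the centroid condition $\int_{P_i}y\,dx=0$. Since $G=G(x_i)+2x_i\cdot y$ on $P_i$,

$$\begin{aligned}-\int_{P_i}G^{-1-\beta}x_i\cdot y\,dx&=\int_{P_i}\big(G(x_i)^{-1-\beta}-G^{-1-\beta}\big)\,x_i\cdot y\,dx\\&\ge c\,g(x_i)^{-2-\beta}\int_{P_i}(x_i\cdot y)^2\,dx\\&\ge c\,g(x_i)^{-2-\beta}|x_i|^2m_i^2.\end{aligned}$$

The last line uses Lemma 3.1(i). As $|x_i|^2=g(x_i)-R^2$, the sum over $i$ is at least $cI-CI'$. Altogether,

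$$cI\le C(1-\beta+\delta)I+CI'+C_\delta m_*R^{-2\beta}.$$

*Step 3: conclusion.* Fix $\beta$ close to $1$ and $\delta$ small, so that the first term on the right can be absorbed. Set $q=2+2\beta$. For $T\ge1$ we have

$$I'\le T^{-2}I+R^{-q}\mu(0,TR),\qquad m_*R^2\le C\mu(0,R).$$

Fixing $T$ large gives

$$I\le CR^{-q}\mu(0,TR).\tag{3.8}$$

Let $R_0=C_0\sqrt{m_0}$, with $C_0$ large. For $R\ge R_0$, apply (3.8) with $R/(2T)$ in place of $R$. Since $B(0,R/2)\subset B(z,R)$, and $g\le CR'^2$ on $B(z,R')$, we obtain (3.5). (It is trivial if $R\ge\operatorname{diam}\Omega$.) For $t\le R_0$, Lemma 3.1 and the convexity of $P_0$ give $\mu(z,t)\asymp m_0t^2$. As $q\ge2$, this extends (3.5) to all $R>0$.

Finally take $R=\sqrt{m(z)}$ and $R'=C(R+|x-z|)$, so that $B(z,R')$ contains the cell of $x$. Then (3.5) gives $m(x)^2\le CR^{4-q}R'^q$. Since $q<4$, Young's inequality gives (3.6). ∎

### 3.3 The reciprocal diagram

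Identify $\mathbb R^2$ with $\mathbb C$. Write a real-linear map as $M\zeta=M_+\zeta+M_-\bar\zeta$, and define

$$\Theta(M)=\tfrac12\operatorname{Re}M_+-|M_-|.$$

The function $\Theta$ is Lipschitz, positively homogeneous and superadditive. It is invariant under conjugation by orthogonal maps. If $\Theta(M)>0$, then the ratio of the singular values of $M$ is less than $3$.

**Lemma 3.3 (The reciprocal map).** *There is a locally Lipschitz map $\Psi:\overline\Omega\to\mathbb C$ such that, for every $i$,*
$$|\nabla\Psi|\le Cm_i\ \text{ on }P_i,\qquad\Theta\Big(\int_{P_i}\nabla\Psi\Big)\ge c\,m_i^2.\tag{3.9}$$
*Along $\partial\Omega$, the derivative of $\Psi$ is a positive multiple of the tangent vector.*

*Proof.* Here $y^2$ denotes the complex square. We have

$$\Big|\int_{P_i}y^2\Big|=\int_{P_i}|y|^2-2\min_{|e|=1}\int_{P_i}(e\cdot y)^2.$$

So by Lemma 3.1(i) there is a constant $c_1>0$ such that

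$$\Big|\int_{P_i}y^2\Big|\le\int_{P_i}|y|^2-c_1m_i^2,\qquad|y|^2\ge2c_1m_i\ \text{ on }\partial P_i.$$

Take $\delta=c_1$ in (3.4) and let $p=u+C_\delta m_*$. On $P_i$ we have $p=|y|^2+v_i$, where $-c_1m_i\le v_i\le Cm_i$. In particular $0<p\le Cm_i$ on $\partial P_i$.

Let $\zeta$ be the complex coordinate, so that $\partial_{\bar\zeta}p=y$. Green's formula and the centroid condition give

$$\oint_{\partial P_i}p\,d\zeta=2\mathrm i\int_{P_i}y=0.$$

Since $p$ is continuous and $\Omega$ is simply connected, the equation $d\Psi=p\,d\zeta$ defines a function $\Psi$ on the union of the cell boundaries. Give $\Psi(x_i)$ any one of the values taken on $\partial P_i$, and interpolate linearly on the segments from $x_i$ to $\partial P_i$. By Lemma 3.1(i), $|\nabla\Psi|\le Cm_i$ on $P_i$.

Green's formula and integration by parts along $\partial P_i$ give

$$\int_{P_i}\partial_\zeta\Psi=\frac1{2\mathrm i}\oint_{\partial P_i}\bar y\,p\,d\zeta=2\int_{P_i}|y|^2+v_im_i,$$

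$$\int_{P_i}\partial_{\bar\zeta}\Psi=-\frac1{2\mathrm i}\oint_{\partial P_i}y\,p\,d\zeta=-\int_{P_i}y^2.$$

Hence $\Theta(\int_{P_i}\nabla\Psi)\ge c_1m_i^2/2$. The last claim holds because $p>0$ on $\partial\Omega$. ∎

## 4. Counting the cells

We smooth $\Psi$ into a quasiconformal map with Jacobian $J\asymp m^2$. By (2.1), counting the cells then amounts to integrating $J^{-1/2}$.

### 4.1 Astala's theorem

A $W^{1,2}_{\rm loc}$ homeomorphism $\Phi$ between planar domains is $K$-quasiconformal if $|\partial_{\bar\zeta}\Phi|\le\frac{K-1}{K+1}|\partial_\zeta\Phi|$ almost everywhere. We use the following form of Astala's theorem ([1], [2, §13.4]). The Jacobian of a $K$-quasiconformal map of the plane is a Muckenhoupt $A_p$ weight for every $p>K$, with a constant that depends only on $K$ and $p$. We need the case $p=3$ in local form.

**Lemma 4.1.** *Let $\Phi$ be $K$-quasiconformal on $B(z,2R)$, with $K<3$, and let $J=\det\nabla\Phi$. Then*
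$$\int_{B(z,R)}J^{1/2}\int_{B(z,R)}J^{-1/2}\le C(K)R^4.$$

*Proof.* For a map of the whole plane, the $A_3$ condition reads $\int J\,(\int J^{-1/2})^2\le C(K)R^6$. The claim then follows from the Cauchy–Schwarz inequality.

In general, the Stoilow factorization gives $\Phi=H\circ\Phi_0$, where $\Phi_0$ is $K$-quasiconformal on the plane and $H$ is conformal on $\Phi_0(B(z,2R))$. By the quasisymmetry of $\Phi_0$ and Koebe's distortion theorem, $|H'|$ varies by at most a factor $C(K)$ on $\Phi_0(B(z,R))$. See [2] for these standard facts. ∎

The radial map $\zeta|\zeta|^2$ shows that the lemma is false for $K=3$.

### 4.2 A local estimate

Let $\eta=\eta(\Omega,\theta)\le1/2$ be a small constant, fixed in the next proof. Call a disc $B(z,R)$ with $z\in\Omega$ *flat* if one of the following holds:

- $B(z,10R)\subset\Omega$;
- in suitable Cartesian coordinates, $\Omega\cap B(z,100R)$ is the part of $B(z,100R)$ above the graph of an $\eta$-Lipschitz function $\gamma:\mathbb R\to\mathbb R$.

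**Proposition 4.2 (Cells in a flat disc).** *If $B(z,R)$ is flat, then*
$$\mu(z,R)\int_{\Omega\cap B(z,R)}\frac{dx}m\le CR^4.$$

*Proof.* Let $U=B(z,10R)$.

*Step 1: extension to $U$.* Suppose that $U\not\subset\Omega$. The graph of $\gamma$ then meets $U$, and its part over the horizontal projection of $U$ is an arc of $\partial\Omega$. By the last claim of Lemma 3.3, $\Psi$ maps this arc into the graph of an $\eta$-Lipschitz function $\gamma^*$.

Define $\mathcal R(s,t)=(s,2\gamma(s)-t)$, and define $\mathcal R^*$ in the same way from $\gamma^*$. These are area-preserving involutions that differ from a linear reflection by a $2\eta$-Lipschitz map. On $U\setminus\overline\Omega$ set

$$m=m\circ\mathcal R,\qquad\Psi=\mathcal R^*\circ\Psi\circ\mathcal R,$$

and regard the sets $\mathcal R(P_i)$ as further cells. The extended map is Lipschitz. Its gradient on $\mathcal R(P_i)$ is the conjugate of $\nabla\Psi\circ\mathcal R$ by the linear reflection, up to an error $C\eta m_i$. Fix $\eta$ so small that (3.9) holds, with new constants, for reflected cells contained in $U$.

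Let $\pi$ be the identity above the graph and $\mathcal R$ below it. This map is $2$-Lipschitz, so (3.6) holds on $U$. If $B(x,4t)\subset U$, then (3.5) gives

$$\int_{B(x,4t)}m\le2\mu(\pi x,8t)\le C\mu(\pi x,t/2)\le C\int_{B(x,t)}m.\tag{4.1}$$

If $U\subset\Omega$, all of this holds without any extension.

*Step 2: a slowly varying scale.* For small $\varepsilon>0$ define

$$s(x)=\sup_{x'\in U}\Big(\varepsilon^{-1}\sqrt{m(x')}-\varepsilon|x-x'|\Big).$$

This function is $\varepsilon$-Lipschitz. By (3.6), applied with $\varepsilon^2$,

$$\varepsilon^{-1}\sqrt m\le s\le C_\varepsilon\sqrt m\quad\text{on }U.\tag{4.2}$$

We will fix $\varepsilon$ in terms of $\Omega$ and $\theta$. If $s(z)\ge R$, then $s$, and hence $m$, is comparable to a constant on $B(z,R)$, and the proposition follows. So assume that $s(z)<R$. Then $B(x,2s(x))\subset U$ for all $x\in B(z,2R)$.

*Step 3: smoothing.* Fix a smooth probability density $\varphi$ supported in $B(0,1)$ and positive on $\overline{B(0,1/2)}$. For $x\in B(z,2R)$ define

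$$\Phi(x)=\int\Psi\big(x+s(x)\xi\big)\varphi(\xi)\,d\xi,\qquad\bar m(x)=\frac1{s(x)^2}\int_{B(x,2s(x))}m.$$

Write $\varphi_x(x')=s(x)^{-2}\varphi\big((x'-x)/s(x)\big)$. The map $\Phi$ is Lipschitz. Since $|\nabla s|\le\varepsilon$, almost everywhere

$$\nabla\Phi(x)=\int\varphi_x\nabla\Psi+O(\varepsilon\bar m),\qquad|\nabla\Phi|\le C\bar m.$$

Here, and until $\varepsilon$ is fixed, the constants are independent of $\varepsilon$.

By (4.2), a cell $P$ that meets $B(x,s(x))$ has diameter at most $C\varepsilon s(x)$. So it lies in $B(x,2s(x))$, and $\varphi_x$ varies on it by at most $C\varepsilon s(x)^{-2}$. Summing over these cells,

$$\nabla\Phi(x)=\sum_P\Big(\min_P\varphi_x\Big)\int_P\nabla\Psi+O(\varepsilon\bar m).$$

By the superadditivity of $\Theta$, (3.9) and (4.1),

$$\Theta(\nabla\Phi(x))\ge c\int\varphi_x\,m-C\varepsilon\bar m\ge(c-C\varepsilon)\,\bar m.$$

Now fix $\varepsilon$ so that the right-hand side is at least $c\bar m/2$. Since $s\asymp s(x)$ on $B(x,2s(x))$, (4.2) gives $\bar m\asymp m$. We have shown that

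$$\Theta(\nabla\Phi)\ge cm,\qquad|\nabla\Phi|\le Cm\qquad\text{a.e. on }B(z,2R).\tag{4.3}$$

*Step 4: quasiconformality.* By (4.3), $|\partial_{\bar\zeta}\Phi|\le k|\partial_\zeta\Phi|$ with $k=k(\Omega,\theta)<1/2$, and $\det\nabla\Phi\asymp m^2$. Also

$$\xi\cdot\nabla\Phi\,\xi\ge\big(\operatorname{Re}\partial_\zeta\Phi-|\partial_{\bar\zeta}\Phi|\big)|\xi|^2\ge cm_*|\xi|^2.$$

So $\Phi$ is strictly monotone on the disc, and hence injective. It is therefore $K$-quasiconformal with $K=(1+k)/(1-k)<3$. Lemma 4.1 completes the proof. ∎

### 4.3 Proofs of Theorems 1.1 and 1.2

*Proof of Theorem 1.2.* Comparison with a disc gives $\int_{P_i}|y|^2\ge m_i^2/(2\pi)$. The lower bound follows from the Cauchy–Schwarz inequality.

By Lemma 3.1(i), $D\le C\int_\Omega m$. On a torus, the upper bound follows from (2.1) and Proposition 4.2, applied to a fixed disc containing a fundamental domain.

In the convex case we claim that $\Omega$ can be covered by flat discs $B(z_k,R_k)$, depending only on $\Omega$ and $\eta$, such that

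$$\sum_kR_k^{4-q}<\infty.$$

Let $v\in\partial\Omega$. The tangent direction is monotone along $\partial\Omega$, so it has one-sided limits at $v$. For small $t_v$, each of the two arcs of $\partial\Omega\setminus\{v\}$ in $B(v,t_v)$ is therefore an $\eta$-Lipschitz graph in a narrow cone about its tangent ray, and the two cones meet only at $v$. Hence there is $c_v>0$ such that $B(z,c_v|z-v|)$ is flat for every $z\in\Omega\cap B(v,t_v/2)$.

The part of this set in each dyadic annulus about $v$ is covered by a bounded number of such discs, and their radii decrease geometrically. Finitely many of the discs $B(v,t_v/2)$ cover $\partial\Omega$. The rest of $\Omega$ is compact and is covered by finitely many flat discs. Since $q<4$, the claim follows.

By (3.5) with $R'=\operatorname{diam}\Omega$, we have $\mu(z_k,R_k)\ge cR_k^qD$. Now (2.1) and Proposition 4.2 give

$$N\le\sum_k\frac{CR_k^4}{\mu(z_k,R_k)}\le\frac CD\sum_kR_k^{4-q}\le\frac CD.\qquad∎$$

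*Proof of Theorem 1.1.* If $r>1$ there is nothing to prove. Otherwise the fixed point is stable, and Proposition 2.2 and Theorem 1.2 give $1-r\le CD\le C/N$. ∎

**Remark 4.3 (Shape-regular tessellations).** Stability was used only to obtain Lemma 3.1(i) and (ii). So every centroidal Voronoi tessellation of $\Omega$, stable or not, has $D\le C/N$, with $C$ depending only on $\Omega$ and on an upper bound for $(\operatorname{diam}P_i)^2/m_i$.

**Remark 4.4 (The energy landscape).** By Theorem 1.2 and Jensen's inequality, every stable fixed point has $E\le Nf(|\Omega|/N)+C/N$. For the block copolymer cost $f=\lambda\sqrt m$, the minimal energy is of order $\lambda^{2/3}$ as $\lambda\to0$ [5]. Thus every stable fixed point with $N$ of order $\lambda^{-2/3}$ is within a constant factor of the global minimum.

## 5. Examples

### 5.1 The honeycomb

*Proof of Theorem 1.3(i).* The honeycomb is a fixed point by symmetry. Take the distance between neighbours as the unit of length, so that edges have length $1/\sqrt3$ and $m_i=\sqrt3/2$. For each edge let $\nu$ and $\tau$ be the components of $a_j-a_i$ along and perpendicular to $n_{ij}$. Summing over the edges of one period,

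$$\sqrt3\,Q=\sum\Big[\big(b_i-b_j+\tfrac12n_{ij}\cdot(a_i+a_j)\big)^2+\tfrac1{36}\tau^2\Big],$$

$$\sqrt3\sum_im_i|a_i|^2=\tfrac12\sum\big[(n_{ij}\cdot a_i)^2+(n_{ij}\cdot a_j)^2\big].$$

Since $\sum_jn_{ij}=0$, we have $\sum(b_i-b_j)\,n_{ij}\cdot(a_i+a_j)=\sum(b_i+b_j)\nu$. Therefore

$$\sqrt3\Big(\sum_im_i|a_i|^2-Q\Big)=\sum\Big[\tfrac14\nu^2-\tfrac1{36}\tau^2-(b_i-b_j)^2-(b_i+b_j)\nu\Big].\tag{5.1}$$

We need a discrete Korn inequality. Interpolate $a$ affinely on the lattice triangles. On a triangle where the gradient is $M$, summing over its three sides gives

$$\sum\nu^2=3(\operatorname{Re}M_+)^2+\tfrac32|M_-|^2,\qquad\sum\tau^2=3(\operatorname{Im}M_+)^2+\tfrac32|M_-|^2.$$

The determinant $|M_+|^2-|M_-|^2$ of the gradient of a periodic map has mean zero. Hence $\sum\tau^2\le3\sum\nu^2$ over a period.

Next we use

$$(b_i+b_j)\nu\le\tfrac74(b_i+b_j)^2+\tfrac17\nu^2,\qquad(b_i-b_j)^2+\tfrac74(b_i+b_j)^2\le\tfrac72(b_i^2+b_j^2).$$

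These show that (5.1) is at least

$$\tfrac1{42}\sum\nu^2-21\sum_ib_i^2\ \ge\ \tfrac1{168}\sum|a_j-a_i|^2-21\sum_ib_i^2.$$

Let $\kappa$ be the common value of the $\kappa_i$. If $0<\kappa\le c_6$, then $21/\sqrt3\le\frac{35}{36}\cdot\frac2\kappa$. If $\kappa=0$, then $b=0$ on $\mathcal H$. When $\sum a_i=0$, the discrete Poincaré inequality on the $n\times n$ torus gives $\sum|a_j-a_i|^2\ge cn^{-2}\sum_i|a_i|^2$. It follows that

$$\|(a,b)\|^2-Q(a,b)\ge\frac cN\|(a,b)\|^2,$$

and Lemma 2.1 completes the proof. ∎

### 5.2 A quadratic cost with a rate bound independent of $N$

*Proof of Theorem 1.3(ii).* Let $f(m)=m-\frac\kappa2m^2$, where $\kappa=\frac49-\varepsilon$ and $\varepsilon>0$ is small. Given $0=t_0<t_1<\dots<t_N=1$, cut the triangle by the vertical lines with abscissae $t_k$. The $k$-th piece has area $m_k$ and centroid $(\xi_k,0)$, where

$$m_k=t_k^2-t_{k-1}^2,\qquad\xi_k=\frac23\,\frac{t_k^3-t_{k-1}^3}{t_k^2-t_{k-1}^2}.$$

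Take these centroids as generators, with weights $-f'(m_k)=\kappa m_k-1$. They are collinear and ordered, so the pieces are their power cells provided that consecutive bisectors lie at the $t_k$. This means that

$$(\xi_{k+1}-t_k)^2-(t_k-\xi_k)^2-\kappa(m_{k+1}-m_k)=0,\qquad1\le k<N.\tag{5.2}$$

Divide by $t_{k+1}^2$ and put $s=t_k/t_{k+1}$. The left-hand side becomes $\varepsilon-\frac43s+O(s^2)$, uniformly in $t_{k-1}/t_k\in[0,1)$. For small $\varepsilon$ it has a zero $s\in(\varepsilon/2,\varepsilon)$.

Starting from any $t_1>0$, we can therefore solve (5.2) for $t_2,\dots,t_N$ in turn. The equations are homogeneous, so we can rescale to make $t_N=1$. This gives a fixed point with $N$ cells and $t_k\le\varepsilon t_{k+1}$, for every $N$ and the same $f$.

The $k$-th edge has length $2t_k$, while $\xi_{k+1}-\xi_k\ge t_{k+1}/2$. So $|F_{k,k+1}|/d_{k,k+1}\le4\varepsilon$. On $P_k$ we have $|y|^2\le Cm_k$, with $C$ an absolute constant, and hence

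$$\ell_k^2\le C\big(m_k|a_k|^2+2b_k^2/\kappa\big).$$

Each cell has at most two neighbours, so $Q\le C\varepsilon\|\cdot\|^2$. Lemma 2.1 gives $r\le C\varepsilon\le r_0$ for small $\varepsilon$. Finally,

$$D\ge\frac{m_N^2}{2\pi}\ge\frac{(1-\varepsilon^2)^2}{2\pi}\ge\frac1{10}.\qquad∎$$
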